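# Query Encoders Must Either Transfer to a New Corpus or Retrieve Without the Index

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen document index often has near-perfect geometric capacity: almost every query has some vector that ranks its gold documents first. Trained query encoders fall far short of this ceiling (Wikum et al., 2026). We prove a general limit on how much of the gap training can close. For every document encoder, every task with independently drawn documents, and every training procedure, the recall of a query encoder is bounded, up to a small error, by a sum of two terms. The first is its recall on a new corpus. The second is the recall of a retriever of comparable size that has no index at all. Both are measured at polynomially larger cutoffs. The theorem needs no computational, margin or precision assumption.

For Boolean keyword queries over $n$ random $b$-bit documents, the second term is at most $S/(nb)+o(1)$, where $S$ is the number of trained bits. This bound is tight. We give a natural task on the hypercube index whose geometric capacity is $1-o(1)$ and on which untrained multi-vector queries have perfect recall. On this task, the best single-vector query encoder has recall $\min\{1,S/(nb)\}\pm o(1)$, which is the fraction of the index it can copy into its own parameters.

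## 1 Introduction

A bi-encoder stores one vector per document and maps each incoming query to a vector in the same space. Wikum et al. (2026) define the *geometric capacity* of a frozen index as the recall obtained when the best vector is chosen separately for each query. On most of their benchmarks it exceeds 95%, while fine-tuned query encoders mostly stay below 50%.

They list three possible causes. Compact encoders with high recall may not exist, good training algorithms may not have been found, or training may be computationally hard. They show that the third can occur for statistical-query (SQ) learners. Their lower bound covers every retrieval rule, so it does not explain why multi-vector retrieval can succeed where a single vector fails.

We ask how much geometric capacity a compact encoder can use when training is unrestricted. There are two evident ways for an encoder to find a gold document:

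- it can **transfer**, by producing a vector that would also retrieve relevant documents it has never seen; or
- it can **memorize**, by storing enough of the corpus to identify the gold document itself and then pointing at it.

One might hope for a third way, in which partial knowledge held by the encoder combines with the information in the index to achieve what neither achieves alone.

Our first contribution shows that there is essentially no third way. From any query encoder we build a retriever that never consults the index, and whose recall covers everything the encoder loses when moved to a new corpus. In general, this retriever is larger than the encoder by a factor proportional to the query length. For bag-of-words queries it is larger only by an additive term, which is sublinear in the document length. This result is stated and proved in Section 3.

Our second contribution is a sharp size–recall tradeoff for keyword queries. For every document encoder of subpolynomial dimension, $S$ trained bits add at most $S/(nb)+o(1)$ to the recall available without seeing the corpus. On the hypercube index, for a disjunction of $\ell$ keyword conjunctions, this limits single-vector recall to $1/\ell+S/(nb)+o(1)$. The same index has capacity $1-o(1)$, and $\ell$ query vectors solve the task exactly. Thus the first cause above occurs on a natural task whose relevance rule is known. These results are in Section 4.

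### 1.1 Related work

**Geometric limits of vector retrieval.** Weller et al. (2026), Wang et al. (2026) and Bangachev et al. (2026) study the dimension needed to realize all top-$k$ sets. Jayaram (2026) and Jayaram et al. (2026) prove dimension lower bounds for approximating multi-vector scores. Agarwal et al. (2026) give an exponential separation for exact ranking. These lower bounds say that suitable vectors do not exist. Ours apply when they do exist, with small gold sets, and at constant recall.

**Generalization and memorization.** Standard information bounds (Blumer et al., 1987; Xu and Raginsky, 2017) imply that an encoder with $o(n)$ trained bits transfers to a new corpus. They are vacuous beyond a few bits per document, whereas our bound remains informative up to the size of the whole corpus.

Brown et al. (2021) and Feldman et al. (2025) show that some prediction tasks require storing much of the training set. Liberty et al. (2016) prove related bounds for itemset sketches. In those settings the stored model answers alone, and Lemma 4.3 is a bound of that familiar kind. A query encoder is assisted by an index that may hold every document in full. Our main theorem removes this assistance, leaving a model like the generative retrievers of Tay et al. (2022).

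**Proof techniques.** We use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). We also use the idea of Nisan and Wigderson (1994) that functions on sets with small intersections can be simulated from short tables.

## 2 Preliminaries

**Information retrieval.** Documents are strings of $b$ bits and queries are strings of $a$ bits. A *task* is a joint distribution $\Pi$ of a query and a relevant document. We write $\gamma$ for its document marginal and $\Pi(q)$ for its query marginal. The corpus $X=(x_1,\dots,x_n)$ consists of independent draws from $\gamma$.

A *test pair* $(i,q)$ consists of a uniform $i\in[n]$ and a query $q\sim\Pi(\cdot\mid x_i)$. *Recall* is the probability that document $i$ is returned for $q$, averaged over the corpus. For the task in Section 4, this agrees with the usual gold-set recall up to $o(1)$.

A task is *bag-of-words* if, given the document, the query consists of $t$ independent, identically distributed words from a vocabulary of size $V\ge2$. The word distribution may depend arbitrarily on the document. This is the usual query-likelihood model.

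**Single-vector retrieval.** A document encoder is any map $f$ from documents to $\mathbb R^d$, fixed before the corpus is drawn. A vector $v$ gives $x$ the score $\langle v,f(x)\rangle$. A document is retrieved at cutoff $L$ if at most $L$ documents in the corpus, including itself, score at least as high.

An *$S$-bit query encoder* consists of a training procedure, which maps the corpus to a string $M\in\{0,1\}^S$, and a map $(q,M)\mapsto E(q,M)\in\mathbb R^d$. Training may be randomized. Both parts know $\Pi$ and $f$ and may take unlimited time. In particular, a pre-trained backbone of any size is free, and only bits that depend on the corpus are counted.

**Measures of recall.** We use the following quantities.

- $r(L)$ is the encoder's recall at cutoff $L$.
- $r_{\rm fresh}(L)$ is the recall of the same trained string $M$ on an independent corpus.
- The *population capacity* $c_{\rm pop}(L)$ is the best recall of a $0$-bit encoder. Averaging over $M$ gives $r_{\rm fresh}(L)\le c_{\rm pop}(L)$.
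- $c_{\rm free}(S,L)$ is the best recall of an *index-free retriever*. Such a retriever stores $S$ bits about the corpus and, from these and the query alone, outputs at most $L$ identifiers in $[n]$.

**Information.** Logarithms and mutual information are in base two, and $\mathrm{TV}$ denotes total variation distance. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, together with the following standard fact.

**Lemma 2.1.** *Let $Y$ be a string of at most $\beta n$ bits, jointly distributed with the corpus, and let $i$ be an independent uniform index. Then*

$$I(x_i;Y)\le\beta\qquad\text{and}\qquad \mathbb E\,\mathrm{TV}\big(\mathrm{Law}(x_i\mid Y),\gamma\big)\le\sqrt{\beta/2}.$$

*Proof.* Since the documents are independent, $I(x_i;Y)\le\frac1n\sum_jI(x_j;Y)\le\frac1nI(X;Y)\le\beta$. The second claim follows from Pinsker's and Jensen's inequalities. ∎

## 3 Beyond Geometric Capacity

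The main result bounds the recall of every query encoder by a transfer term and a memorization term.

**Theorem 3.1.** *For every task, document encoder, $S$-bit query encoder, cutoff $L$ and $\varepsilon\in(0,1)$,*

$$r(L)\;\le\;r_{\rm fresh}(L_1)+c_{\rm free}(S',L_2)+15\varepsilon,$$

*where $L_1=O(L+db+\log(1/\varepsilon))$ and $S',L_2$ may be chosen as follows.*

*(a) For an arbitrary task,*

$$S'=O\big(a(S+n)/\varepsilon^2\big),\qquad L_2=\mathrm{poly}(a,b,d,1+S/n,1/\varepsilon).$$

*(b) For a bag-of-words task,*

$$S'=S+O\big(n\,t(t+\sqrt b)\log^2V/\varepsilon^2\big),\qquad L_2=\mathrm{poly}(b,d,t,V,1/\varepsilon).$$

The intuition is that a $d$-dimensional vector can give special treatment to only a few documents. Knowledge of the corpus should therefore help only when it narrows a query to a few candidates. The difficulty is that the encoder's beliefs about different documents all depend on $M$, so they might share a bias that one vector could exploit. We exclude this by replacing those beliefs with short sketches and revealing the sketches one at a time.

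### 3.1 From rankings to sets

Let $\mathcal H$ be the family of sets $\{x:\langle v,f(x)\rangle\ge\theta\}$. Its VC dimension is at most $d+1$, so the Sauer–Shelah lemma gives

$$|\mathcal H|\le 2^K,\qquad K=(d+1)(b+1).$$

Set $\lambda=2L+8(K+\ln(1/\varepsilon))$, and define the top quantile of $v$ by

$$T(v)=\Big\{x:\ \gamma\{x':\langle v,f(x')\rangle\ge\langle v,f(x)\rangle\}\le\lambda/n\Big\}\in\mathcal H .$$

**Lemma 3.2.** *With probability at least $1-\varepsilon$ over the corpus, for every $v$, all documents retrieved at cutoff $L$ lie in $T(v)$. Conversely, suppose $x_i\in T(v)$ and $(v,x_i)$ is independent of the other documents. Then $x_i$ is retrieved at cutoff $2\lambda+1$ with probability at least $1-\varepsilon$.*

*Proof.* By the Chernoff bound, a set of measure greater than $\lambda/n$ contains at most $L$ corpus documents with probability at most $e^{-\lambda/8}$. A union bound over $\mathcal H$ gives the first claim.

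For the second, the number of other documents scoring at least as high as $x_i$ is binomial with mean at most $\lambda$. It exceeds $2\lambda$ with probability at most $e^{-\lambda/3}\le\varepsilon$. ∎

Write $h(M,q)=T(E(q,M))$ and define

$$p_{\rm hit}=\Pr[x_i\in h(M,q)],\qquad p_{\rm fresh}=\Pr[x'\in h(M,q')],$$

where $(q',x')\sim\Pi$ is independent of $M$. With $L_1=2\lambda+1$, Lemma 3.2 gives

$$r(L)\le p_{\rm hit}+\varepsilon,\qquad p_{\rm fresh}\le r_{\rm fresh}(L_1)+\varepsilon. \tag{1}$$

### 3.2 Document sketches

A sketch summarizes what the encoder knows about one document, to the extent that this affects a new query.

**Definition 3.3.** Let $Y$ be jointly distributed with $(X,M)$. Draw a new test pair $(i,q)$ and put $x=x_i$. A *$(\rho,z)$-sketch for $Y$* consists of

- a *record* $R$ of at most $\rho$ bits, sampled from $x$ alone with new randomness;
- a string $Z$ of at most $z$ bits, which is a function of $(Y,M,R)$; and
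- a *view* $W$, which is a function of $(Z,q)$ and determines $q$.

These must satisfy

$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(q\mid Y,Z,M),\ \mathrm{Law}(q\mid Y,Z)\big)\le4\varepsilon, \tag{2}$$

$$I\big(x;\,h(M,q)\mid Y,W\big)\le\varepsilon^2. \tag{3}$$

Condition (2) says that $M$ predicts the query little better than the sketch does. Condition (3) says that the encoder's output reveals little about the document beyond the view.

**Lemma 3.4.** *Every $Y$ of at most $\varepsilon^2n$ bits has a $(\rho,z)$-sketch with the following parameters.*

*(a) For an arbitrary task, $\rho=am$ and $z=(a+K)m$, where $m=\lceil S/(\varepsilon^2n)\rceil+1$.*

*(b) For a bag-of-words task, $\rho=O(t(t+\sqrt b)\log^2V/\varepsilon^2)$ and $z=\mathrm{poly}(b,K,t,V,1/\varepsilon)$.*

**Lemma 3.5.** *If every $Y$ of at most $\varepsilon^2n$ bits has a $(\rho,z)$-sketch, then*

$$p_{\rm hit}\le p_{\rm fresh}+c_{\rm free}\big(S+n(\rho+1),\ 4zK/\varepsilon^5\big)+13\varepsilon .$$

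*Proof of Theorem 3.1.* Substitute the parameters of Lemma 3.4 into Lemma 3.5 and apply (1). ∎

It remains to prove the two lemmas. For an arbitrary task, the sketch is a list of sample queries together with the encoder's answers.

*Proof of Lemma 3.4(a).* Draw queries $q_1,q_2,\dots$ independently from $\Pi(\cdot\mid x)$. Put

$$h_s=h(M,q_s),\qquad Z^{s}=(q_1,h_1,\dots,q_s,h_s),\qquad \Phi(s)=I(x;M\mid Y,Z^s).$$

Given $x$, the query $q_{s+1}$ is independent of $(Y,Z^s,M)$. Also, $h_{s+1}$ is a function of $(M,q_{s+1})$. The chain rule therefore gives

$$\Phi(s)=I(q_{s+1};M\mid Y,Z^s)+I(x;h_{s+1}\mid Y,Z^s,q_{s+1})+\Phi(s+1).$$

By Lemma 2.1, $\Phi(0)\le I(x;M,Y)\le S/n+\varepsilon^2\le m\varepsilon^2$. So for some $s<m$, the first two terms on the right sum to at most $\varepsilon^2$.

Take $R=(q_1,\dots,q_s)$ and $Z=Z^s$. Regard $q_{s+1}$ as the test query $q$, and let $W=(Z,q)$. The second term gives (3), and the first gives (2) by Pinsker's inequality. ∎

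This construction pays for every sample query. With bag-of-words queries, we can form many sample queries from a small pool of words.

*Proof of Lemma 3.4(b).* Choose a prime $g\ge\max\{t,\sqrt b/\varepsilon\}$ with $g=O(t+\sqrt b/\varepsilon)$. Let $u_1,u_2,\dots$ be independent words drawn from the word distribution of $x$.

*Step 1: choose the pool size.* Define

$$\varphi(p)=H(u_{p+1}\mid Y,M,u_1,\dots,u_p)\in[0,\log V].$$

By exchangeability, $\varphi$ is nonincreasing. Consider $\lceil t\log V/\varepsilon^2\rceil$ consecutive steps of length $t$, starting at $t(g-1)$. One of them starts at a value $p$ satisfying

$$t(g-1)\le p\le t(g-1)+t^2\log V/\varepsilon^2,\qquad t\big(\varphi(p)-\varphi(p+t)\big)\le\varepsilon^2 .$$

Condition on $Y$, $M$ and $p$ of the words, and let $\pi$ be the conditional law of one further word. The expected KL divergence of the conditional law of $t$ further words from $\pi^{\otimes t}$ equals

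$$\sum_{c=0}^{t-1}\big(\varphi(p)-\varphi(p+c)\big)\le\varepsilon^2. \tag{4}$$

*Step 2: choose the test query within the pool.* Draw $p+t\ge tg$ words, and place $tg$ of them on the grid $[t]\times\mathbb F_g$. Each of the $g^2$ lines $\{(c,\alpha c+\beta):c\in[t]\}$ spells a query with law $\Pi(\cdot\mid x)$. Two distinct lines share at most one grid point.

Order the lines, and let $h_s$ be the set $h(M,\cdot)$ for the query on line $s$. By the chain rule,

$$\sum_{s=1}^{g^2}I\big(x;h_s\mid Y,\text{ all }p+t\text{ words},\,h_1,\dots,h_{s-1}\big)\le H(x)\le b .$$

Since $g^2\ge b/\varepsilon^2$, some term is at most $\varepsilon^2$. Fix such an $s$. Regard the words on line $s$ as the test query $q$, and let the record $R$ consist of the other $p$ words. Let $W$ consist of all the words and $h_1,\dots,h_{s-1}$. Then (3) holds.

*Step 3: define $Z$.* The string $Z$ has three parts:

- the record $R$;
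- for each line before $s$, a table of its set $h(M,\cdot)$ for all $V$ values of the word it shares with line $s$, with a single entry if it shares none; and
- a rounding $\tilde\pi$ of $\pi$ with $\mathrm{TV}(\pi,\tilde\pi)\le\varepsilon/t$.

All three are functions of $(Y,M,R)$, and the tables make $W$ a function of $(Z,q)$. Their lengths are at most $p\lceil\log V\rceil$, $g^2VK$ and $O(V\log(tV/\varepsilon))$. This gives the stated $\rho$ and $z$.

It remains to check (2). Conditioning on $(Y,Z,M)$ is the same as conditioning on $(Y,M,R)$. By (4) and Pinsker's inequality, $\mathrm{Law}(q\mid Y,Z,M)$ is within expected distance $2\varepsilon$ of $\tilde\pi^{\otimes t}$. Since $Z$ determines $\tilde\pi$, convexity gives the same bound for $\mathrm{Law}(q\mid Y,Z)$. The triangle inequality yields (2). ∎

### 3.3 Removing the index

The proof of Lemma 3.5 separates queries according to whether the document's sketch makes them much more likely than usual. If it does not, a martingale argument bounds the encoder's success by $p_{\rm fresh}$. If it does, the sketch identifies the document.

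*Proof of Lemma 3.5.* If $n<4zK/\varepsilon^5$, the index-free retriever can list the whole corpus. Otherwise set

$$N=\lfloor\varepsilon^2n/z\rfloor,\qquad\Lambda=\varepsilon^2N/K,\qquad N'=\lfloor\varepsilon\Lambda\rfloor .$$

Then $1\le N'\le N$ and $n/N'\le4zK/\varepsilon^5$.

*Step 1: reveal sketches in sequence.* Keep one pair $(X,M)$ and run $N$ rounds, starting with $Y_0$ empty. In round $j$, draw a new test pair, with document $x^{(j)}$ and query $q_j$. Apply a sketch for $Y_{j-1}$ to obtain $(R_j,Z_j,W_j)$, and set $Y_j=(Y_{j-1},Z_j)$. Each $Y_j$ has at most $Nz\le\varepsilon^2n$ bits, so the required sketches exist.

For each $q$ with $\Pi(q)>0$, define

$$w_j(q)=\frac{\Pr[q_j=q\mid Y_j]}{\Pi(q)} .$$

When $w_j(q)>0$, let $\nu_{j,q}$ be the conditional law of $x^{(j)}$ given $(Y_{j-1},W_j)$, evaluated at the view that $(Z_j,q)$ produces. For $h\in\mathcal H$, put

$$\xi_j(q,h)=w_j(q)\,\mathbf 1\{w_j(q)\le\Lambda\}\,\nu_{j,q}(h)\in[0,\Lambda],$$

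with value $0$ when $w_j(q)=0$. This is a function of $Y_j$.

By (3) and Pinsker's inequality,

$$p_{\rm hit}\le\mathbb E\,\nu_{j,q_j}\big(h(M,q_j)\big)+\varepsilon .$$

Split this expectation according to whether $w_j(q_j)>\Lambda$. The part with $w_j(q_j)\le\Lambda$ is the expectation of a $[0,1]$-valued function of $(Y_j,M,q_j)$. By (2), we may replace the conditional law of $q_j$ in it by $w_j(q)\Pi(q)$, at a cost of $4\varepsilon$. Hence, for every $j$,

$$p_{\rm hit}\le\Pr[w_j(q_j)>\Lambda]+\mathbb E\sum_q\Pi(q)\,\xi_j\big(q,h(M,q)\big)+5\varepsilon. \tag{5}$$

*Step 2: bound the transfer term.* For fixed $q$ and $h$, let

$$\mu_j(q,h)=\frac{\Pr[q_j=q,\ x^{(j)}\in h\mid Y_{j-1}]}{\Pi(q)} .$$

Drop the indicator in $\xi_j$ and use the definition of $w_j$. Since $W_j$ determines $q_j$, the tower rule gives

$$\mathbb E[\xi_j(q,h)\mid Y_{j-1}]\le\frac{\mathbb E[\mathbf 1\{q_j=q\}\,\nu_{j,q_j}(h)\mid Y_{j-1}]}{\Pi(q)}=\mu_j(q,h).$$

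For $\xi\in[0,\Lambda]$ we have $e^{\varepsilon\xi/\Lambda}\le1+\varepsilon(1+\varepsilon)\xi/\Lambda$. Conditioning on one round at a time therefore shows that

$$\mathbb E\exp\Big(\frac\varepsilon\Lambda\sum_{j=1}^N\big(\xi_j(q,h)-(1+\varepsilon)\mu_j(q,h)\big)\Big)\le1 .$$

Sum over the at most $2^K$ sets $h$ and apply Jensen's inequality. For every $q$, this gives

$$\mathbb E\max_{h\in\mathcal H}\frac1N\sum_{j=1}^N\big(\xi_j(q,h)-(1+\varepsilon)\mu_j(q,h)\big)\le\frac{\Lambda K}{\varepsilon N}=\varepsilon. \tag{6}$$

Because of the maximum, (6) applies to $h=h(M,q)$, however $M$ is correlated with the sketches.

Now let $\gamma_j=\mathrm{Law}(x^{(j)}\mid Y_{j-1})$. Then

$$\sum_q\Pi(q)\,\mu_j\big(q,h(M,q)\big)=\sum_x\gamma_j(x)\sum_q\Pi(q\mid x)\,\mathbf 1\{x\in h(M,q)\} .$$

The inner sum lies in $[0,1]$. Replacing $\gamma_j$ by $\gamma$ thus changes the right side by at most $\mathrm{TV}(\gamma_j,\gamma)$, whose expectation is at most $\varepsilon$ by Lemma 2.1. After this replacement, the right side has expectation $p_{\rm fresh}$.

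By (6), the middle term of (5), averaged over $j$, is at most

$$(1+\varepsilon)(p_{\rm fresh}+\varepsilon)+\varepsilon\le p_{\rm fresh}+4\varepsilon .$$

So there is a round $j$ with

$$\Pr[w_j(q_j)>\Lambda]\ge p_{\rm hit}-p_{\rm fresh}-9\varepsilon. \tag{7}$$

*Step 3: build the retriever.* Fix this $j$. The retriever stores $M$, $Y_{j-1}$, and one independently sampled round-$j$ record for each document. This takes at most $S+n(\rho+1)$ bits.

From these it computes the sketch of each document $i$, the corresponding function $w_j$, and the set

$$B_i=\{q:w_j(q)>\Lambda\}.$$

Since $\sum_q\Pi(q)w_j(q)=1$, we have $\Pi(B_i)\le1/\Lambda$.

On query $q$, the retriever outputs $\{i:q\in B_i\}$ if this list has at most $n/N'$ entries, and outputs nothing otherwise. For a new test pair $(i,q)$, the probability that $q\in B_i$ is exactly the left side of (7).

It remains to bound the probability that the list is too long. For the analysis, draw $N'$ independent uniform indices and let $B$ be the union of their sets. Then $\Pi(B)\le N'/\Lambda\le\varepsilon$. Moreover, $B$ is determined by $Y_{j-1}$ and $N'$ sketches, which total at most $2\varepsilon^2n$ bits. Lemma 2.1 implies that the test query lies in $B$ with probability at most $2\varepsilon$.

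Whenever the list is too long, the query lies in $B$ with conditional probability at least $1-(1-1/N')^{N'}\ge1/2$. So the list is too long with probability at most $4\varepsilon$. Together with (7), this proves the lemma. ∎

The proof uses inner products only through the bound on $|\mathcal H|$. It applies to any scoring rule whose threshold sets number at most $2^K$, with $K$ in place of $db$.

## 4 Size Barriers for Keyword Queries

We now evaluate both terms of Theorem 3.1 on a task for which relevance is a simple, known rule.

### 4.1 Retrieval construction

**Document corpus.** Each document is a uniform vector in $\{-1,1\}^b$ that records which of $b$ keywords it contains. The *hypercube index* is $f(x)=x$.

**Query model.** A *term* specifies the presence or absence of $t$ keywords. A query is a uniformly random disjunction $C_1\vee\dots\vee C_\ell$ of terms on disjoint keyword sets. Its gold set $G(q)$ consists of the documents that satisfy it. Each term matches $k=n2^{-t}$ documents in expectation.

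**Parameters.** Throughout this section, $n\to\infty$ with

$$k\to\infty,\qquad(\ell k\log n)^3\le b\le n^{o(1)} .$$

For example, $k$, $\ell$ and $b$ may all be polylogarithmic in $n$. We write $\sigma=\min\{1,S/(nb)\}$.

**Recall.** Here we measure the expected fraction of $G(q)$ retrieved, with empty gold sets contributing zero. To apply Section 3, use the following task $\Pi$. Given the document, pick one of the $\ell$ terms uniformly and fill it with $t$ independent uniform coordinates of the document and their values. Fill each other term in the same way from an independent draw of $\gamma$. Appendix B.1 shows that the two notions of recall differ by $o(1)$, uniformly over retrieval rules.

### 4.2 Geometric realizability

**Lemma 4.1.** *On the hypercube index, at cutoff $|G(q)|$:*

*(a) scoring by the maximum over $\ell$ query vectors, computed from the query alone, has perfect recall;*

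*(b) the geometric capacity is $1-o(1)$; and*

*(c) some $S$-bit query encoder has recall at least $\frac1\ell+(1-\frac1\ell)\sigma-o(1)$.*

*Proof.* Let $v_s\in\{-1,0,1\}^b$ be the signed indicator of $C_s$. It gives score $t$ to documents satisfying $C_s$, and a score in $[-t,t-2]$ to all others. This proves (a).

With probability $1-o(1)$ we have $|G(q)|\le2\ell k$. By Hoeffding's inequality, with probability $1-o(1)$ we also have $|\langle x_i,x_j\rangle|\le\sqrt{6b\ln n}$ for all $i\ne j$. On these events, for each $A\subseteq G(q)$, the vector $v_A=\frac1b\sum_{j\in A}x_j$ satisfies

$$\big|\langle v_A,x_i\rangle-\mathbf 1\{i\in A\}\big|\le2\ell k\sqrt{6\ln n/b}=o(1/t)\qquad\text{for all }i.$$

Taking $A=G(q)$ proves (b).

For (c), store the first $\lfloor\sigma n\rfloor$ documents. Let $A$ be the stored gold documents and output $v_1+2t\,v_A$. Every document in $A$ or satisfying $C_1$ scores at least $t-o(1)$. Every non-gold document scores at most $t-2+o(1)$. Under $\Pi$, the test document is stored or supplies the first term with probability $\frac1\ell+(1-\frac1\ell)\sigma-o(1)$. ∎

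### 4.3 Size lower bound

**Theorem 4.2.** *For every document encoder with $d\le n^{o(1)}$ and every cutoff $L\le n^{o(1)}$, every $S$-bit query encoder satisfies*

$$r(L)\le c_{\rm pop}\big(O(L+db)\big)+\sigma+o(1).$$

*On the hypercube index,*

$$r(L)\le\frac1\ell+\sigma+o(1).$$

*Consequently, if $\ell\to\infty$, the best recall of an $S$-bit encoder on that index at cutoff $|G(q)|$ is $\sigma\pm o(1)$.*

Even for two terms, an encoder of size $o(nb)$ retrieves at most $1/2+o(1)$ of the gold set. The proof needs one lemma for each term of Theorem 3.1.

**Lemma 4.3.** *Consider the bag-of-words task whose query is a single term, made of $t$ independent uniform coordinates of the document and their values. For $L'<n$,*

$$c_{\rm free}(S',L')\le\frac{1+tS'/(nb)}{\log(n/L')} .$$

*Proof.* Let $M'$ be the stored string, $C$ the query and $p$ the recall. If $C$ were independent of $(M',i)$, the recall would be at most $L'/n$. Data processing for KL divergence gives

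$$p\log(n/L')\le1+I(C;M',i)=1+I(C;M'\mid i).$$

Fix $i$ and write $x=x_i$. The coordinates of $x$ are independent, so for every set $U\subseteq[b]$,

$$I(x_U;M')\le\sum_{c\in U}I(x_c;M'\mid x_{<c}).$$

Each coordinate appears in the term with probability at most $t/b$. Hence the information in $C$ is at most $(t/b)\,I(x_i;M')$. Finally, $\sum_iI(x_i;M')\le S'$, and averaging over $i$ proves the claim. ∎

**Lemma 4.4.** *On the hypercube index, $c_{\rm pop}(L)\le1/\ell+o(1)$ for every $L\le n^{o(1)}$.*

*Proof.* Apply Lemma 3.2 with $\varepsilon=1/\log b$, so that $\lambda=n^{o(1)}$. Up to probability $o(1)$, the terms have disjoint supports of size $t$, and the retrieved documents lie in a halfspace $T$ with $\gamma(T)\le\lambda/n$. For a $0$-bit encoder, $T$ depends only on the query. Given the query, the test document is uniform on the subcube of a uniformly chosen term. It therefore suffices to show that $T$ covers only an $o(1)$ fraction of every such subcube but one.

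Suppose $T$ covers at least an $\eta$ fraction of two of them. Draw $x$ and $x'$ independently and uniformly from these two subcubes. Swap each coordinate between them with probability $1/2$ to obtain $y$ and $y'$. Since $y+y'=x+x'$, if both $x$ and $x'$ lie in $T$ then so does $y$ or $y'$. By symmetry, $\Pr[y\in T]\ge\eta^2/2$.

The coordinates of $y$ are independent. Each of the $2t$ coordinates in the two terms takes its specified value with probability $3/4$, and the rest are uniform. The density of $y$ with respect to $\gamma$ therefore has second moment $(5/4)^{2t}\le n^{2/3}$. By Cauchy–Schwarz,

$$\eta^4/4\le\gamma(T)\,n^{2/3}\le\lambda n^{-1/3}=o(1).\qquad∎$$

*Proof of Theorem 4.2.* We may assume $S\le nb$. Condition on which term the test document supplies and on the other $\ell-1$ terms. These data are independent of the corpus, the test index and the remaining term. The encoder becomes an $S$-bit encoder for the task of Lemma 4.3, whose vocabulary has size $V=2b$.

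Apply Theorem 3.1(b) with $\varepsilon=1/\log b$. Since $t\le\log n\le b^{1/3}$,

$$S'=S+O(nb^{5/6}\log^4b)=S+o(nb),\qquad L_2=n^{o(1)} .$$

Lemma 4.3 bounds the memorization term by $\sigma+o(1)$, uniformly over the conditioning. After averaging over the conditioning, the transfer term is the fresh-corpus recall of the original encoder. This is at most $c_{\rm pop}(O(L+db))$, which proves the first bound.

Lemma 4.4 gives the second bound. The last claim follows from Lemma 4.1(c), since $|G(q)|\le2\ell k$ with probability $1-o(1)$. ∎

A pseudorandom corpus turns this size bound into a learning barrier for all efficient algorithms. The proof is in Appendix B.2.

**Corollary 4.5.** *Assume one-way functions exist. Fix $c>0$, and let $k,\ell,b$ be efficiently computable parameters as above, with $\ell\to\infty$. There is an efficiently samplable distribution of corpora such that, on the hypercube index:*

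*(a) untrained multi-vector queries have perfect recall;*

*(b) a single-vector encoder with $O(n^c)$ bits and running time $\mathrm{poly}(n)$ has recall $1-o(1)$; and*

*(c) every $\mathrm{poly}(n)$-time learner that outputs a $\mathrm{poly}(n)$-time single-vector encoder of $o(nb)$ bits obtains expected recall $o(1)$, even when given the whole corpus and the relevance rule.*

## 5 Conclusion

Geometric capacity allows each query vector to be chosen with full knowledge of the corpus. Theorem 3.1 shows that a query encoder can use such knowledge only to the extent that a model of comparable size could retrieve without the index. For keyword queries, a constant gain over population capacity requires as many bits as a constant fraction of the corpus.

A gap below geometric capacity therefore need not indicate a failure of training. When memorization is out of reach, the relevant ceiling is population capacity. Raising it requires changing the document encoder or the scoring rule.

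## Appendix A. Limitations

**The general theorem.** Documents must be independent, and the document encoder must be fixed before they are drawn. The theorem is informative when $n$ is large compared with the polynomial $L_2$, so it gives no numerical bound on current benchmarks. It also says little about tasks with few possible queries per document, where index-free retrieval is already cheap. We bound the storage of the index-free retriever but not its running time.

**The keyword task.** The first bound in Theorem 4.2 covers every document encoder of subpolynomial dimension, but we evaluate population capacity only for the hypercube index. Other indices may have larger population capacity. For fixed $\ell$, our upper and lower bounds on recall differ by up to $\sigma/\ell$. The encoder in Corollary 4.5(b) has a short description, but we do not claim that it has a small circuit.

## Appendix B. Omitted Proofs

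### B.1 The two notions of recall

Under $\Pi$, all $\ell t$ sampled coordinates are distinct except with probability at most $(\ell t)^2/b=o(1)$. Condition on this event, and let $N_i$ be the number of terms that $x_i$ satisfies.

Take as a reference measure a uniform corpus, an independent uniform query, and counting measure on $i$. The triple $(X,q,i)$ under $\Pi$ has density $N_i/(\ell k)$. Gold-set recall uses the weight $\mathbf 1\{i\in G(q)\}/|G(q)|$, taken to be zero if the gold set is empty.

The $L^1$ distance between these weights is at most

$$\frac{\mathbb E\sum_i\max\{N_i-1,0\}}{\ell k}+\mathbb E\left|\frac{|G(q)|}{\ell k}-1\right| .$$

The first term is at most $n\ell^24^{-t}/(\ell k)=\ell k/n=o(1)$. The second is $o(1)$ because $|G(q)|$ is binomial with mean $(1-o(1))\ell k\to\infty$. ∎

### B.2 Proof of Corollary 4.5

If one-way functions exist, a polynomial-time generator stretches $\lceil n^c\rceil$ random bits to $nb$ bits that no $\mathrm{poly}(n)$-time algorithm distinguishes from uniform with non-negligible advantage (Håstad et al., 1999). Use its output as the corpus.

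Part (a) holds on every corpus for every nonempty gold set, by the proof of Lemma 4.1(a).

For any efficient procedure that maps a corpus to an efficient encoder, consider the following test. Run the procedure, draw a query and a uniform gold document, and accept if that document is retrieved. Reject if the gold set is empty. The test runs in polynomial time and accepts with probability equal to the expected recall. That recall therefore differs by $o(1)$ between random and pseudorandom corpora.

Applying this to a learner, Theorem 4.2 gives (c). Applying it to the encoder that sums the gold documents, the proof of Lemma 4.1(b) gives recall $1-o(1)$. On a pseudorandom corpus, this encoder can be implemented by storing only the seed and regenerating the documents. This proves (b). ∎
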